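# On the minimum firing rate for spiking control of hyperbolic linear plants under small disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spiking controller acts through impulses of fixed size, so its natural cost is the number of spikes. This work determines how few spikes suffice. We consider an unstable multivariable linear plant without eigenvalues on the imaginary axis, any finite set of impulses that can stabilise it, and disturbances bounded by a small $\varepsilon$. Let $h$ be the sum of the real parts of the unstable eigenvalues. We prove that the least worst-case firing rate at which a causal controller keeps the state bounded is $h/(\log(1/\varepsilon)+O(1))$. Equivalently, the largest disturbance that can be rejected at a small firing rate $r$ is $e^{-h/r}$, up to a constant factor. This law is attained by unconnected leaky integrate-and-fire units whose input is a smooth function of the state, designed for the plant and for $\varepsilon$. The resulting loop is globally practically exponentially stable, with constants independent of $\varepsilon$. For white noise and general causal controllers, we prove the same law for the mean firing rate to leading order.

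## I. Introduction

The usual argument for spikes, in nervous systems and in neuromorphic hardware, is economy: a silent unit costs little. The same argument motivates event-based impulsive control [1]. It raises the question of how many spikes a given control task requires, and whether simple neurons can get by with that many.

The stability of spiking controllers is by now well understood. After the scalar analysis in [2], Eilers et al. [3] and Petri et al. [4] showed that integrate-and-fire units inherit practical stability from an analogue controller that they emulate. Further work treats nonlinear plants [5], spiking communication [6], and greedy spiking rules [7], [8]. To our knowledge, none of these works determines the least possible firing rate. The conclusion of [3] asks how the merits of impulsive control depend on the plant dynamics and the control costs, and [5] points out that emulation may conceal them.

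For digital channels, the corresponding question is answered by the data-rate theorem [9], [10]. Stabilisation requires $h$ nats per unit time, where $h$ is the sum of the real parts of the unstable eigenvalues. Event times can carry this information [11]–[15], and it has long been known that the information in a spike grows with the logarithm of its timing precision [16]. In [9]–[15], however, a decoder converts the messages into an input of adjustable amplitude. In spiking control there is no decoder. Each spike hits the plant with full strength, and a spike that corrects one unstable mode generally excites the others.

We determine the minimum firing rate for unstable linear plants without eigenvalues on the imaginary axis, provided that the available impulses can stabilise the plant at all. Under disturbances bounded by $\varepsilon$, it is

$$
r^*(\varepsilon)=\frac{h}{\log(1/\varepsilon)+O(1)}\qquad\text{as }\varepsilon\to0 .
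$$

The number, sizes and directions of the impulses affect only the $O(1)$ term. The lower bound covers every deterministic causal controller. The upper bound is attained within the model of [3], by unconnected units with a suitably designed input function of the full state. Compared with these units, recurrent connections, adaptation and memory can thus improve only the $O(1)$ term.

Our starting point is the observation in [3] that one particular leakage constant minimises the ultimate bound derived there for a scalar plant. We show that, for the standard two-unit controller, this is the only positive leakage at which the worst-case firing rate vanishes with $\varepsilon$.

The multivariable case needs three further ideas. For the lower bound, we let the disturbance erase the fine timing of the spikes, which sharpens the volume argument of [9]. For the upper bound, we absorb disturbances by shifting spikes that are already planned. The plan is built by determinant-increasing exchanges, a device known from barycentric spanners [17] and similar in spirit to variance-based triggering [18]. Finally, we convert the plan into a static input function by inf-convolution, adapting an idea from [19].

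Section II defines the control loop and the firing rate. Section III states the results (III-A), proves the lower bound (III-B), constructs the plan (III-C), realises it with neuronal units (III-D), and treats white noise (III-E). Section IV gives two examples, and Section V discusses limitations.

## II. Preliminaries

### A. Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B(y,d)$ for the closed ball with centre $y$ and radius $d$, and $[t]_+=\max(t,0)$. The adjugate of a matrix $V$ is $\operatorname{adj}V$. Logarithms are natural, and $L:=\log(1/\varepsilon)$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the plant matrices $A$ and $B$, and may change from line to line. Numbered constants are fixed.

### B. Control loop and state dynamics

We add a disturbance to the linear plant of [3],

$$
\dot x(t)=Ax(t)+Bs(t)+w(t),\tag{1}
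$$

where $x(t)\in\mathbb R^K$ and $B\in\mathbb R^{K\times N}$. Each spike train $s_i$ is a sum of unit Dirac impulses at positive times, so a spike of unit $i$ adds the column $B_i$ to the state. All variables are right-continuous. A disturbance is *admissible* if it is measurable and $\|w(t)\|\le\varepsilon$ for all $t$. The total number of spikes in $(t_1,t_2]$, counted with multiplicity, is $\mathcal N(t_1,t_2)$.

**Definition 1 (Minimum firing rate):** *A causal controller maps $(x(0),w)$ to spike trains with finitely many spikes in bounded intervals, such that the spikes in $(0,t]$ depend only on $x(0)$ and $w|_{[0,t]}$. The minimum firing rate $r^*(\varepsilon)$ is the infimum of all $r$ for which some causal controller ensures*

$$
\sup_{t\ge0}\|x(t)\|<\infty\quad\text{and}\quad\limsup_{t\to\infty}\mathcal N(0,t)/t\le r
$$

*for every initial state and every admissible disturbance.*

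A special case is the *neuronal controller* of [3],

$$
\dot z(t)=-\Lambda z(t)+g(x(t))-\Theta s(t),\qquad z(0)=0,\tag{2}
$$

in which unit $i$ spikes when $z_i$ reaches $\theta_i$. Here $\Theta=\operatorname{diag}(\theta_i)$ with $\theta_i>0$, $\Lambda=\operatorname{diag}(\lambda_i)$ with $\lambda_i\ge0$, and $g\colon\mathbb R^K\to\mathbb R^N_{\ge0}$ is the input function.

Let $h$ be the sum of the positive real parts of the eigenvalues of $A$, with multiplicity. Our first assumption is:

**(A1)** $A$ has no eigenvalue on the imaginary axis, and $h>0$.

We can then choose linear coordinates $x=(y,x_s)$, $y\in\mathbb R^n$, in which $A=\operatorname{diag}(A_u,A_s)$, the matrix $A_s$ is Hurwitz, and $y^\intercal A_uy\ge\mu\|y\|^2$ for some $\mu>0$. In particular, $\|e^{-A_ut}\|\le e^{-\mu t}$ for $t\ge0$. Let $b_i$ and $w_u$ be the $y$-components of $B_i$ and $w$. Admissible disturbances satisfy $\|w_u\|\le C\varepsilon$, and they produce every $w_u$ with $\|w_u\|\le c\varepsilon$. Our second assumption is:

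**(A2)** For every $v\in\mathbb R^n\setminus\{0\}$, there are $t\ge0$ and $i$ with $v^\intercal e^{-A_ut}b_i>0$.

This assumption is necessary for stabilisation. If it fails for $v$ and $w=0$, then $v^\intercal e^{-A_ut}y(t)\le v^\intercal y(0)$ for all spike trains, so $y$ is unbounded whenever $v^\intercal y(0)<0$. It holds, for instance, if $(A,B)$ is stabilisable and the columns of $B$ come in pairs of opposite sign.

### C. Slots and spike patterns

By continuity and compactness, finitely many pairs $(t,i)$ with $t>0$ suffice in (A2). We choose the time unit so that all these $t$ lie in $(0,1)$. This multiplies $h$ and all rates by the same factor and shifts $L$ by a constant, so it does not affect our statements. Let $F:=e^{A_u}$, so that $\det F=e^h$.

We call $(k,k+1]$ the $k$-th *slot*. A *pattern* $p$ is a list of $|p|=m\ge0$ spikes, with units $i_1,\dots,i_m$ and *offsets* $0<u_1\le\dots\le u_m\le1$. Its effect at the end of a slot is

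$$
\gamma(p):=F\sum_{j=1}^m e^{-A_uu_j}b_{i_j}.
$$

If $p_k$ is the pattern fired in slot $k$, then

$$
y(k+1)=F\xi_k+\gamma(p_k),\qquad \xi_k:=y(k)+\omega_k,\qquad \omega_k:=\int_0^1e^{-A_uu}w_u(k+u)\,\mathrm du .\tag{3}
$$

The sensitivity of a spike to its offset is described by $v_i(u):=A_ue^{-A_uu}b_i$. Since $A_u$ is invertible, (A2) and compactness give $c_0>0$ such that

$$
\max_{i}\max_{u\in[0,1]}|\zeta^\intercal v_i(u)|\ge c_0\|\zeta\|\qquad\text{for all }\zeta\in\mathbb R^n.\tag{4}
$$

## III. Theoretical results

### A. Minimum firing rate

We begin with the two-unit controller of [2], [3].

**Theorem 2 (Scalar state, rectified input):** *Consider (1)–(2) with $A=a>0$, $B=[-\alpha,\alpha]$, $g(x)=([x]_+,[-x]_+)^\intercal$, $\Theta=\theta I$ and $\Lambda=\lambda I$. Let $\lambda>0$ and $b:=\alpha/\theta>a$.*

1. *If $\lambda=b-a$, there is $C=C(a,b,\alpha)$ such that, for all small $\varepsilon$, all initial states and all admissible disturbances, $x$ is bounded and $\limsup_t\mathcal N(0,t)/t\le a/(L-C)$.*
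2. *If $\lambda\ne b-a$, the undisturbed loop has a solution that fires periodically. Hence its worst-case firing rate does not tend to zero with $\varepsilon$.*

*Proof:* 1) Let $\tilde z_i:=bz_i\in[0,\alpha]$. The auxiliary variable of [3], $x_c=x-\tilde z_1+\tilde z_2$, is continuous and satisfies $\dot x_c=-\lambda x_c+w$. Thus $x$ is bounded, and eventually $|x_c|\le2\varepsilon/\lambda$.

Let $z_-$ and $z_+$ be the smaller and the larger of $\tilde z_1,\tilde z_2$. Substituting $x=x_c+\tilde z_1-\tilde z_2$ into (2) gives, almost everywhere between spikes,

$$
\dot z_-\le-\lambda z_-+b|x_c|,\qquad \dot z_+\le az_++b|x_c|.
$$

Spikes do not increase $z_-$, so eventually $z_-\le C\varepsilon$. From then on, each spike lowers $z_+$ from $\alpha$ to at most $C\varepsilon$. The return to $\alpha$ takes time at least $(L-C)/a$.

2) For $w=0$ and $x(0)>0$, we have $\tilde z_1(t)=bx(0)(e^{at}-e^{-\lambda t})/(a+\lambda)$ until the first spike. Every $T>0$ is therefore the first spike time for some $x(0)>0$. For this initial state, $z(T)=0$ and

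$$
\frac{x(T)}{x(0)}=e^{aT}-\frac{b}{a+\lambda}\big(e^{aT}-e^{-\lambda T}\big)=:f(T).
$$

Now $f(0)=1$, $f'(0)=a-b<0$, and $|f(T)|\to\infty$ because $b\neq a+\lambda$. Hence $|f(T)|=1$ for some $T>0$. By symmetry, the corresponding solution fires at every multiple of $T$. ∎

The next theorem is our main result. It shows that the rate in Theorem 2(1) is optimal up to the value of $C$, and that it has a counterpart in every dimension.

**Theorem 3 (Multivariable state):** *Let (A1) and (A2) hold. There are $c,C,\varepsilon_0>0$, depending only on $A$ and $B$, such that the following holds for all $0<\varepsilon\le\varepsilon_0$.*

1. *For every causal controller and every initial state, there is an admissible disturbance under which $x$ is unbounded or*
$$
\liminf_{t\to\infty}\frac{\mathcal N(0,t)}{t}\ge\frac{h}{L+C}.\tag{5}
$$
2. *For all $\Theta$ and $\Lambda$ as in (2), there is a smooth input function $g$ such that, for every initial state and every admissible disturbance, the solution of (1)–(2) exists for all $t\ge0$ and satisfies*
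$$
\|x(t)\|\le Ce^{-ct}\|x(0)\|+C,\tag{6}
$$
$$
\mathcal N(t_1,t_2)\le\frac{h}{L-C}\,(t_2-t_1)+C\big(1+\|x(t_1)\|\big)\qquad(0\le t_1\le t_2).\tag{7}
$$

Inequality (6) is global practical exponential stability in the sense of [3]. The ultimate bound does not grow as the firing rate tends to zero.

**Corollary 4 (Largest tolerable disturbance):** *Under (A1) and (A2), $h/r^*(\varepsilon)=L+O(1)$ as $\varepsilon\to0$. For all sufficiently small $r>0$,*

$$
c\,e^{-h/r}\le\sup\{\varepsilon: r^*(\varepsilon)\le r\}\le C\,e^{-h/r}.
$$

*Proof:* Theorem 3 gives $h/(L+C)\le r^*(\varepsilon)\le h/(L-C)$. Thus $r^*(\varepsilon)\le r$ at $L=h/r+C$, and $r^*(\varepsilon)>r$ at $L=h/r-C-1$. The claim follows because $r^*$ is non-decreasing. ∎

**Remark 5 (Comparison to existing results):** The closest results we know concern scalar plants with a decoder and an analogue actuator. In [14], the triggering rate of threshold rules under bounded disturbances is bounded by expressions of the form $a/\log(\cdot)$, so the logarithmic scaling in dimension one is anticipated there. In [15], the growth rate of an undisturbed plant is compared with the capacity of a timing channel. Theorem 3 treats all causal controllers and all dimensions, with fixed impulses as the only actuation.

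It matters that spike times are free. Spikes confined to a fixed clock, as in [8], are symbols from a finite alphabet. A positive rate of non-silent symbols is then required even without disturbances [12].

### B. Lower bound

We measure the volume of the states from which the controller can succeed, discounted for each spike it needs. The proof shows that the volume gained by spiking is at most the volume removed by the disturbance.

*Proof of Theorem 3(1):* Let $\delta=c\varepsilon\le1$. Any $\omega_k\in\mathbb B(0,\delta)$ in (3) is produced by the admissible choice $w_u(k+u)=e^{A_uu}\omega_k$. By causality, $\omega_0,\dots,\omega_k$ determine $p_k$, so we may choose $\omega_{k+1}$ knowing $y(k+1)$.

Let $\sigma:=\log(2C_0/\delta)$, with $C_0$ from Lemma 12 in the Appendix. Define $\phi_0(y):=(1+\|y\|)^{-n-1}$ and

$$
\psi_k(y):=\min_{\|\omega\|\le\delta}\phi_k(y+\omega),\qquad
\phi_{k+1}(\xi):=\sup_p\,e^{-\sigma|p|}\psi_k\big(F\xi+\gamma(p)\big).\tag{8}
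$$

By induction, these functions are Lipschitz with values in $(0,1]$. We claim that

$$
\int\phi_{k+1}\le e^{-h}\int\phi_k .\tag{9}
$$

Put $\Delta:=\phi_k-\psi_k\ge0$. Whenever $\|y'-y\|\le\delta$, we have $\psi_k(y')\le\phi_k(y)=\psi_k(y)+\Delta(y)$.

For $|p|=m\ge1$, Lemma 12 joins $\gamma(p)$ to $0$ by steps of length at most $\delta$, through distinct entries of a list $(q_j^m)_j$ of length at most $(C_0/\delta)^m$. Applying the last inequality at each step gives

$$
\psi_k(y+\gamma(p))\le\psi_k(y)+\sum_j\Delta(y+q^m_j).
$$

Consequently,

$$
\phi_{k+1}(\xi)\le\psi_k(F\xi)+\sum_{m\ge1}e^{-\sigma m}\sum_j\Delta(F\xi+q_j^m).
$$

Since $\det F=e^h$ and $\sum_{m\ge1}e^{-\sigma m}(C_0/\delta)^m=1$, the right-hand side has integral at most $e^{-h}\int(\psi_k+\Delta)$. This proves (9).

Now consider a block of $T$ slots, numbered from $0$, that starts from an arbitrary state. By (9) and averaging over $\mathbb B(y(0),\delta)$, we can choose $\omega_0$ with $\phi_T(\xi_0)\le C\delta^{-n}e^{-hT}$. For $1\le k<T$, choose $\omega_k$ so that $\phi_{T-k}(\xi_k)=\psi_{T-k}(y(k))$. By (3) and (8),

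$$
\psi_{T-k-1}(y(k+1))\le e^{\sigma|p_k|}\phi_{T-k}(\xi_k)\qquad(0\le k<T).
$$

We chain these inequalities and use $\psi_0(y)\ge(2+\|y\|)^{-n-1}$ to obtain

$$
\sigma\,\mathcal N(0,T)+(n+1)\log\big(2+\|y(T)\|\big)\ge hT-n\log(1/\delta)-C.
$$

Apply this construction to consecutive blocks of lengths $1,2,3,\dots$, which end at the times $t_l=l(l+1)/2$. If $x$ stays bounded, then $\sigma\mathcal N(0,t_l)\ge ht_l-O(l)$ as $l\to\infty$. Since $t_{l+1}/t_l\to1$ and $\sigma\le L+C$, this gives (5). ∎

### C. A sparse spike plan

We fix in advance which units fire in which slots, and absorb disturbances by changing the offsets of future spikes. These changes must be allowed to be of order one. Their second-order effects are then much larger than $\varepsilon$, so a linearisation is not enough.

A *planned spike* $j$ has a slot $k_j$, a unit $i_j$ and a variable offset $u_j\in[0,1]$. Let $S$ be a set of $n$ planned spikes with $k_j\ge k$, taken in some order. Let $V_{k,S}(u)$ be the matrix with columns $F^{k-k_j}v_{i_j}(u_j)$, $j\in S$. Define

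$$
D_{k,S}:=\max_u|\det V_{k,S}(u)|,\qquad
G_{k,S}:=\frac{\max_{u,j}\|\text{row }j\text{ of }\operatorname{adj}V_{k,S}(u)\|}{D_{k,S}} .
$$

The quantity $G_{k,S}$ will control how far the offsets must move per unit of disturbance. For a sequence of sets $S_k$, we abbreviate $V_{k,S_k}$, $D_{k,S_k}$ and $G_{k,S_k}$ by $V_k$, $D_k$ and $G_k$. A *run* is a maximal interval of slots on which $S_k$ is constant.

**Lemma 6 (Schedule):** *There are constants $\bar d$ and $M$ with the following property. For every sufficiently large $\Gamma$, there is a periodic schedule with $m_k\le n$ spikes in slot $k\ge0$, together with sets $S_k$ of $n$ of its spikes in slots $\ge k$, such that $D_k>0$ and:*

1. *With $\rho:=h/\log(c_0\Gamma)$, some periodic sequence $d_k\in[0,\bar d]$ satisfies*
$$
d_{k+1}+m_k\le d_k+\rho.\tag{10}
$$
2. *Each spike $j$ belongs to $S_k$ during at most $M$ runs, and $\sum_{k:\,j\in S_k}G_k\le C\Gamma$.*

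*Proof:* We use three facts about a set $S$ with $D_{k,S}>0$.

First, $V_{k-1,S}=F^{-1}V_{k,S}$ and $\operatorname{adj}(F^{-1}V)=e^{-h}(\operatorname{adj}V)F$. Since $\|F^{-1}\|\le e^{-\mu}$, this gives

$$
D_{k-1,S}=e^{-h}D_{k,S},\qquad G_{k-1,S}\ge e^{\mu}G_{k,S}.\tag{11}
$$

Second, column $j$ has norm at most $Ce^{-\mu(k_j-k)}$, so $D_{k,S}\le C$. Suppose that $G_{k,S}\le\Gamma$. At a maximiser of $|\det V_{k,S}|$, every row of $V_{k,S}^{-1}$ has norm at most $\Gamma$, and hence every column of $V_{k,S}$ has norm at least $1/\Gamma$. Together with Hadamard's inequality for $V_{k,S}^{-1}$, this yields

$$
D_{k,S}\ge\Gamma^{-n},\qquad k_j-k\le C\log\Gamma\quad(j\in S).\tag{12}
$$

Third, suppose that $G_{k,S}>\Gamma$. For some $u$ and $j$, row $j$ of the adjugate is a vector $\zeta^\intercal$ with $\|\zeta\|>\Gamma D_{k,S}$. Replacing column $j$ by a vector $v$ makes the determinant equal to $\zeta^\intercal v$. By (4), we can therefore *exchange* $j$ for a new spike in slot $k$ so that $D_{k,S}$ is multiplied by at least $c_0\Gamma$.

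We build the schedule backwards in time. By (4), we can start in some slot with $n$ spikes of that slot and $D_{k,S}>0$. In slot $k$, we perform exchanges until $G_{k,S}\le\Gamma$. This terminates because $c_0\Gamma\ge2$ and $D_{k,S}\le C$. We call the resulting set $S_k$ and continue with it in slot $k-1$.

The spikes scheduled in slot $k$ are those of $S_k\setminus S_{k+1}$. A spike stays in the schedule even if it is exchanged out at an earlier slot. The number $m_k$ is at most $n$ and at most the number of exchanges in slot $k$. Hence, for all slots before the starting one,

$$
D_k\ge e^{-h}(c_0\Gamma)^{m_k}D_{k+1}.\tag{13}
$$

By (12), the ordered list $\big((k_j-k,i_j)\big)_{j\in S_k}$ takes finitely many values. With a fixed rule for ties, it determines all exchanges in slot $k-1$. The construction therefore enters a cycle. We repeat this cycle over all of $\mathbb Z$ and keep the slots $k\ge0$.

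Set $d_k:=\log(\Gamma^nD_k)/\log(c_0\Gamma)$. Since $\Gamma^{-n}\le D_k\le C$, we have $0\le d_k\le\bar d$ with $\bar d$ independent of $\Gamma$. Inequality (13) is then (10).

By (12), $j\in S_k$ implies $k\in[k_j-C\log\Gamma,k_j]$. Summing (10) shows that these slots contain at most $\bar d+\rho(1+C\log\Gamma)\le C$ spikes. Since $S_k=S_{k+1}$ whenever $m_k=0$, they meet at most $M$ runs, with $M$ independent of $\Gamma$. By (11) and $G_k\le\Gamma$, the sum of $G_k$ over one run is at most $\Gamma/(1-e^{-\mu})$. This proves 2). ∎

So far, each determinant is only known to be large at its own maximiser. We next find one box of offsets on which all of them are large.

**Lemma 7 (Nominal offsets):** *There are constants $\eta\in(0,1/8]$ and $C_1$, independent of $\Gamma$, and offsets $\bar u_j\in[1/4,3/4]$ such that, for every $k$,*

$$
\|V_k(u)^{-1}\|\le C_1G_k\qquad\text{whenever }|u_j-\bar u_j|\le\eta\text{ for all }j\in S_k .
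$$

*Proof:* Let $\mathcal E$ be the span of the entries of $u\mapsto e^{-A_uu}$, with the maximum norm $\|\cdot\|_\infty$ on $[0,1]$. It is a finite-dimensional space of analytic functions, so $\|f'\|_\infty\le C\|f\|_\infty$ on $\mathcal E$.

There is also $c_1>0$ such that, for any $f_1,\dots,f_M\in\mathcal E$, some $u\in[1/4,3/4]$ satisfies

$$
|f_l(u)|\ge c_1\|f_l\|_\infty\qquad\text{for all }l.\tag{14}
$$

Indeed, $\max_{u\in[1/4,3/4]}\min_l|f_l(u)|$ is continuous on the compact set of tuples with $\|f_l\|_\infty=1$. It is positive there because each $f_l$ has finitely many zeros in $[0,1]$.

As a function of any one offset, $\det V_k$ belongs to $\mathcal E$. Within a run, the functions $\det V_k$ differ only by constant factors. We enumerate the spikes and fix their offsets one at a time.

When spike $j$ is reached, consider each of the at most $M$ runs whose set contains $j$. Maximise its $|\det V_k|$ over the offsets not yet fixed, and freeze all offsets except $u_j$ at a maximiser. This gives one function $f_l\in\mathcal E$ per run, and we choose $\bar u_j$ by (14). For each of these runs, the maximum over the remaining free offsets is at least $c_1$ times its previous value.

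Each determinant involves $n$ offsets, so $|\det V_k(\bar u)|\ge c_1^nD_k$ for every $k$. Its partial derivatives are bounded by $CD_k$. For a small constant $\eta$, it follows that $|\det V_k(u)|\ge c_1^nD_k/2$ on the stated box. Since $\|\operatorname{adj}V_k(u)\|\le\sqrt n\,G_kD_k$, the claim follows. ∎

**Lemma 8 (Absorption of disturbances):** *There are constants $c_2>0$ and $\bar R\ge1$, independent of $\Gamma$, and sets $\mathcal Y_k\subset\mathbb B(0,\bar R)$, $k\geq 0$, with the following properties. The set $\mathcal Y_0$ contains a ball $\mathbb B(y_*,c_2/\Gamma)$. For every $y\in\mathcal Y_k$, some pattern $p$ with $|p|=m_k$ satisfies*

$$
\mathbb B\big(Fy+\gamma(p),\,c_2/\Gamma\big)\subset\mathcal Y_{k+1}.
$$

*Proof:* For offsets $u$ of the whole schedule, define

$$
Y_k(u):=-\sum_{j:\,k_j\ge k}F^{k-k_j}e^{-A_uu_j}b_{i_j}.
$$

This is the state that the remaining spikes cancel exactly. Since $m_k\le n$, we have $\|Y_k(u)\|\le\bar R$ for a constant $\bar R\geq 1$. If $p$ consists of the spikes of slot $k$ at their offsets, then $FY_k(u)+\gamma(p)=Y_{k+1}(u)$. The Jacobian of $Y_k$ with respect to the offsets in $S_k$ is $V_k$.

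For $k\ge-1$, let $\mathcal U_k$ be the set of all $u$ with

$$
|u_j-\bar u_j|\le\frac{C_1c_2}{\Gamma}\sum_{0\le l\le k:\ j\in S_l}G_l\qquad\text{for all }j.
$$

By Lemma 6(2), we can choose $c_2$ so that the right-hand side never exceeds $\eta/2$. Set $\mathcal Y_k:=Y_k(\mathcal U_k)$.

Let $u\in\mathcal U_{k-1}$ and $\|\omega\|\le c_2/\Gamma$. Move the offsets in $S_k$ according to $\mathrm du/\mathrm d\tau=V_k(u)^{-1}\omega$ for $\tau\in[0,1]$. By Lemma 7, the speed is at most $C_1G_kc_2/\Gamma$ in the box of radius $\eta$. The solution therefore exists up to $\tau=1$ and stays in $\mathcal U_k$. Its endpoint $u'$ satisfies $Y_k(u')=Y_k(u)+\omega$.

Hence $\mathbb B(Y_k(u),c_2/\Gamma)\subset\mathcal Y_k$ for all $k\ge0$ and $u\in\mathcal U_{k-1}$. Both claims follow, with $y_*:=Y_0(\bar u)$. ∎

We now extend the plan to all states. The function $U$ below bounds the number of spikes needed in excess of the rate $\rho$. Put $\ell(y):=[\|y\|-\bar R]_+$.

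**Lemma 9 (Spike budget):** *For every sufficiently small $\delta>0$, there are a number $0<\rho\le h/(\log(1/\delta)-C)\le1$, a function $U$ with*

$$
\ell(y)\le U(y)\le C(1+\|y\|),
$$

*and for each $y\in\mathbb R^n$ a pattern $p=p(y)$ with $\|Fy+\gamma(p)\|\le\bar R$, such that*

$$
U(y')+|p|+\ell(y)\le U(y)+\rho\qquad\text{for all }y'\in\mathbb B\big(Fy+\gamma(p),\,\delta(1+|p|)\big).\tag{15}
$$

*Proof:* By Lemma 13 in the Appendix, there is a constant $m_*\ge n$ such that any point of $\mathbb B(0,\bar R)$ can be steered to any other in one undisturbed slot with at most $m_*$ spikes. Define $\Gamma$ by $c_2/\Gamma=(1+m_*)\delta$, and take $\rho$ from Lemma 6. We distinguish three cases.

*Case 1: $y$ lies in some $\mathcal Y_k$.* Let $U(y):=\min\{d_k:y\in\mathcal Y_k\}$, which exists by periodicity. Use the pattern of Lemma 8 for a minimising $k$. Then $y'\in\mathcal Y_{k+1}$, and (15) follows from (10).

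*Case 2: $y$ is any other point of $\mathbb B(0,\bar R)$.* Let $U(y):=\bar d+m_*$ and steer to $y_*$. Then $y'\in\mathcal Y_0$, so $U(y')\le\bar d$ and (15) holds.

*Case 3: $\|y\|>\bar R$.* By Lemma 13, we can steer to $0$ with $1+|p|\le C_2\|y\|$. Let $U(y):=C_3\|y\|$, where $C_3:=2(\bar d+m_*+C_2+1)$. If $C_2\delta\le1/2$, then $\|y'\|\le\|y\|/2$. Thus $U(y')\le\bar d+m_*+C_3\|y\|/2$, which gives (15) because $\|y\|\ge1$. ∎

### D. Realisation by neuronal units

The strategy of Lemma 9 needs a clock and a memory, and $U$ may be discontinuous. We replace it by a continuous function of the state alone. At every state, either waiting is safe or some spike lowers this function by one.

Let $\kappa:=2\|A_u\|+1$ and $r_0:=\delta e^{-\kappa}/4$.

**Lemma 10 (Continuous Lyapunov function):** *For $\delta$ and $\rho$ as in Lemma 9, there are a continuous function $W\colon\mathbb R^n\to\mathbb R$ and a function $\ell_1(y)=[c\|y\|-C]_+$ with the following properties. The bounds*

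$$
c\|y\|-C\le W(y)\le C(1+\|y\|)\tag{16}
$$

*hold. Along every solution of $\dot y=A_uy+w_u$ with $\|w_u\|\le r_0$, the function*

$$
\Phi(t):=W(y(t))+\int_0^t\big(\ell_1(y(\tau))-\rho\big)\,\mathrm d\tau
$$

*is non-increasing as long as $y(t)$ stays outside the closed set*

$$
\mathcal F:=\Big\{y:\ \|y\|\ge r_0,\ \min_iW(y+b_i)\le W(y)-1\Big\}.
$$

*Proof:* *Step 1: Construction.* A *stage* $\nu=(\hat y,j,u)$ describes a partly executed pattern $p(\hat y)$ with $m$ spikes. Here $0\le j\le m$ and $u_j\le u\le u_{j+1}$, with $u_0:=0$ and $u_{m+1}:=1$. Its centre, radius and value are

$$
q_\nu:=e^{A_uu}\Big(\hat y+\sum_{l\le j}e^{-A_uu_l}b_{i_l}\Big),\qquad R_\nu:=\delta(1+j)e^{\kappa(u-1)}\ge4r_0,
$$

$$
U_\nu:=U(\hat y)-j+u\big(\rho-\ell(\hat y)\big).
$$

Let $\Pi$ be the nearest-point projection onto $\mathbb B(0,r_0)$. The map $\chi(y):=y-\Pi(y)$ is 1-Lipschitz. Define the penalty $\pi(\tau):=[2\tau-1]_+/(1-\tau)$ for $\tau<1$ and $\pi(\tau):=\infty$ otherwise. Set

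$$
W_\nu(y):=U_\nu+\pi\big(\|\chi(y)-q_\nu\|/R_\nu\big),\qquad W(y):=\inf_\nu W_\nu(y).
$$

*Step 2: Bounds and continuity.* The stage $(\chi(y),0,0)$ gives $W(y)\le U(\chi(y))\le C(1+\|y\|)$.

For an arbitrary stage, let $E:=F\hat y+\gamma(p(\hat y))$. Applying (15) to a point $y'$ of norm at least $\delta(1+m)$ yields

$$
U_\nu\ge U(\hat y)-j-\ell(\hat y)\ge\delta(1+m)+(m-j)-\bar R-1 .
$$

Running the pattern backwards from $E$ gives $\|q_\nu\|\le\bar R+C(m-j)$. If $W_\nu(y)<\infty$, it follows that

$$
\|y\|\le r_0+\|q_\nu\|+R_\nu\le C(U_\nu+C).
$$

This proves (16). Since $U_\nu\le U(\hat y)+1\le C(1+\ell(\hat y))$, it also shows that

$$
\ell(\hat y)\ge\ell_1(y):=[c\|y\|-C]_+\qquad\text{whenever }W_\nu(y)<\infty.\tag{17}
$$

We choose these constants so that $\ell_1$ vanishes on $\mathbb B(0,1)$.

For $y$ in a bounded set, all stages with $W_\nu(y)\le W(y)+1$ have uniformly bounded penalty. Their ratios $\|\chi(y)-q_\nu\|/R_\nu$ are thus bounded away from $1$. As $R_\nu\ge4r_0$, these $W_\nu$ share a Lipschitz constant on a ball of fixed radius around $y$. Hence $W$ is locally Lipschitz.

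*Step 3: Transitions between stages.* Let $W_\nu(y)<\infty$ and put $\tilde q:=\chi(y)-q_\nu$.

(a) *Waiting.* Let $y$ follow the differential equation while $u<u_{j+1}$ advances at unit speed. Almost everywhere,

$$
\dot{\tilde q}=A_u\tilde q+A_u\Pi(y)+w_u-\tfrac{\mathrm d}{\mathrm dt}\Pi(y),
$$

$$
\big\|\tfrac{\mathrm d}{\mathrm dt}\Pi(y)\big\|\le\min\{1,r_0/\|y\|\}\,\|\dot y\|\le(\|A_u\|+1)r_0 .
$$

Therefore $\|\dot{\tilde q}\|\le\kappa\|\tilde q\|$ whenever $\|\tilde q\|\ge R_\nu/2\ge2r_0$. Since $\dot R_\nu=\kappa R_\nu$, the penalty does not increase. By (17), $W_\nu(y)$ grows at rate at most $\rho-\ell_1(y)$.

(b) *A spike is due.* Let $j<m$ and $u=u_{j+1}$. Replace $j$ by $j+1$ and $y$ by $y+b_{i_{j+1}}$. Then $\|\tilde q\|$ grows by at most $2r_0$ and $R_\nu$ by at least $4r_0$. The new ratio is at most the larger of the old ratio and $1/2$, so the penalty does not increase. Hence $W(y+b_{i_{j+1}})\le W_\nu(y)-1$.

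(c) *The slot ends.* Let $j=m$ and $u=1$. Then $\|\chi(y)-E\|<\delta(1+m)$, and (15) gives $U(\chi(y))\le U_\nu$. Passing to the stage $(\chi(y),0,0)$ does not increase $W_\nu(y)$.

*Step 4: Monotonicity.* Let $y(t)\notin\mathcal F$. Since $\Phi$ is continuous, it suffices to show that $\Phi(t')\le\Phi(t)$ for all $t'>t$ close to $t$. If $\|y(t)\|<r_0$, this holds because $W$ is constant and $\ell_1=0$ near $y(t)$.

Otherwise, continuity gives $\tau\in(0,1)$ such that

$$
W(y(t')+b_i)>W(y(t))-1+2\tau\qquad\text{for all }i\text{ and all }t'\in[t,t+\tau].
$$

For $\tau'\in(0,\tau]$, take a stage with $W_\nu(y(t))\le W(y(t))+\tau'$ and evolve it by (a) and (c). As $\rho\le1$, we have $W_\nu(y(t'))\le W(y(t))+2\tau$ along the way. By (b), no spike can become due up to time $t+\tau$. Hence $\Phi(t')\le\Phi(t)+\tau'$ on $[t,t+\tau]$, and we let $\tau'\to0$. ∎

It remains to make the units fire promptly on $\mathcal F$, only where a spike lowers $W$, and never simultaneously. We give them disjoint thin shells, which the unstable flow must cross.

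*Proof of Theorem 3(2):* Choose $\delta=C\varepsilon$ so that $\|w_u\|\le r_0\min\{1,\mu/4\}$ for all admissible disturbances. Then $\rho\le h/(L-C)$. Between spikes and for $\|y\|\ge r_0/2$,

$$
\tfrac{\mathrm d}{\mathrm dt}\|y\|\ge\tfrac\mu2\|y\|\ge\beta\|\dot y\|,\qquad\beta:=\frac{\mu}{4\|A_u\|}\le\frac14 .\tag{18}
$$

*Step 1: The input function.* For each $\zeta\in\mathcal F$, pick a unit $i=i(\zeta)$ with $W(\zeta+b_i)\le W(\zeta)-1$. Pick $d=d(\zeta)\in(0,r_0/2]$ so small that

- (i) $W(y+b_i)\le W(y)-1+1/L$ on $\mathbb B(\zeta,d)$, and
- (ii) $\Phi$ increases by at most $1/L$ along any spike-free trajectory within $\mathbb B(\zeta,d)$.

This is possible because $W$ is continuous and, by (18), such a trajectory lasts at most $8d/(\mu r_0)$.

By (18), the norm of a spike-free trajectory that starts in $\mathbb B(\zeta,\beta d/8)$ passes through the whole interval

$$
J(\zeta):=\big[\|\zeta\|+\beta d/8,\ \|\zeta\|+\beta d/4\big].
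$$

Until it has done so, the trajectory travels a distance of at most $3d/8$, and so remains in $\mathbb B(\zeta,d/2)$.

Since $\mathcal F$ is closed, it is covered by balls $\mathbb B(\zeta_l,\beta d(\zeta_l)/8)$ with only finitely many centres $\zeta_l$ in each bounded set. The intervals $J(\zeta_l)$ form a locally finite family. We can thus choose pairwise disjoint closed intervals $I_l\subset J(\zeta_l)$ of positive length. Since the speed is bounded in $\mathbb B(\zeta_l,d(\zeta_l))$, crossing the middle third of $I_l$ within this ball takes longer than some $\tau_l>0$.

Choose a smooth function $\varphi_l\ge0$ supported in $\{y\in\mathbb B(\zeta_l,d(\zeta_l)):\|y\|\in I_l\}$. With $i=i(\zeta_l)$, we require $\varphi_l\ge\theta_i(\lambda_i+1/\tau_l)$ at all points of $\mathbb B(\zeta_l,d(\zeta_l)/2)$ whose norm lies in the middle third of $I_l$. Define

$$
g_i(x):=\sum_{l:\ i(\zeta_l)=i}\varphi_l(y).
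$$

These sums are locally finite. The $g_i$ are therefore smooth, and their supports are pairwise disjoint.

*Step 2: Counting spikes.* Outside the support of $g_i$, the variable $z_i$ does not increase. Unit $i$ can thus fire only when the left limit of the state lies in this support. Hence no two units fire together, and by (i) each spike lowers $\Phi$ by at least $1-1/L$.

On a spike-free interval, $\Phi$ does not increase until $y$ meets $\mathcal F$. At that time, $y$ lies in one of the covering balls, say the $l$-th. While it crosses the middle third of $I_l$, unit $i=i(\zeta_l)$ satisfies $\dot z_i\ge\theta_i/\tau_l$. Some unit therefore fires before $y$ leaves $\mathbb B(\zeta_l,d(\zeta_l))$. By (ii), $\Phi$ increases by at most $1/L$ on the whole interval.

Summing over the spikes in $(t_1,t_2]$ and the intervals between them, we obtain

$$
W(y(t_2))+\Big(1-\frac2L\Big)\mathcal N(t_1,t_2)+\int_{t_1}^{t_2}\ell_1(y)\,\mathrm dt\le W(y(t_1))+\rho(t_2-t_1)+\frac1L .\tag{19}
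$$

Since $W$ is bounded below, spikes cannot accumulate, and the solution exists for all times. Moreover, (16), (19) and $(L-C)(1-2/L)\ge L-C-2$ give (7).

*Step 3: Stability.* By (19), $W(y(k+1))\le W(y(t))+2\le W(y(k))+4$ for $t\in[k,k+1]$. By (16), $\ell_1\ge cW-C$. The integral in (19) over slot $k$ is therefore at least $cW(y(k+1))-C$, which yields

$$
(1+c)\,W(y(k+1))\le W(y(k))+C .
$$

Iterating and using (16), we get $\|y(t)\|\le Ce^{-ct}\|y(0)\|+C$. By (19), slot $k$ contains at most $C(1+\|y(k)\|)$ spikes. Since $A_s$ is Hurwitz, variation of constants gives $\|x_s(t)\|\le Ce^{-ct}\|x(0)\|+C$, possibly with a smaller $c$. This proves (6). ∎

### E. Extension to white noise

As in [1], we now let $w$ be white noise. That is, $w\,\mathrm dt$ is $\varepsilon$ times the increment of a standard Wiener process in $\mathbb R^K$. The initial state is fixed, and the spike trains are adapted to the noise. Let $\bar r(\varepsilon)$ be the infimum of $\limsup_t\mathbb E\,\mathcal N(0,t)/t$ over all such controllers with $\sup_t\mathbb E\|x(t)\|^2<\infty$. Here we do not claim a realisation of the form (2).

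**Theorem 11 (White noise):** *Under (A1) and (A2), for all sufficiently small $\varepsilon$,*

$$
\frac{h}{L+\log L+C}\le\bar r(\varepsilon)\le\frac{h}{L-\log L-C}.
$$

*Proof:* Equation (3) holds with independent centred Gaussian vectors $\omega_k$ of covariance $\varepsilon^2\Sigma$, for a fixed positive definite $\Sigma$.

*Upper bound.* Apply Lemma 9 with $\delta=\varepsilon L$. At time $k$, round $y(k)$ to a point $\hat y_k$ of a fixed lattice, with error at most $\delta/(4\|F\|)$, and fire $p_k=p(\hat y_k)$. The rounding makes the controller measurable. We have

$$
\|\hat y_{k+1}-F\hat y_k-\gamma(p_k)\|\le\delta/2+\|F\omega_k\|.
$$

In particular, $\|\hat y_{k+1}\|\le C(1+\|\omega_k\|)$. By (15), also $|p_k|\le U(\hat y_k)+\rho\le C(1+\|\hat y_k\|)$. These bounds and variation of constants give $\sup_t\mathbb E\|x(t)\|^2<\infty$.

We use (15) when $\|F\omega_k\|\le\delta/2$, and the preceding bounds otherwise. This gives

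$$
U(\hat y_{k+1})+|p_k|\le U(\hat y_k)+\rho+C(1+\|\omega_k\|)\,\mathbf 1_{\{\|F\omega_k\|>\delta/2\}}.
$$

By Chebyshev's inequality, the last term has mean at most $C(\varepsilon^2/\delta^2+\varepsilon^2/\delta)\le C/L^2$. Summing over $k$ yields $\bar r(\varepsilon)\le\rho+C/L^2\le h/(L-\log L-C)$.

*Lower bound.* We use an entropy recursion in the manner of [10], with standard properties of entropy from [20]. Let $\operatorname{Ent}$ denote differential entropy and $H$ Shannon entropy. We may assume that $\mathbb E|p_k|<\infty$ for all $k$. Each $\xi_k$ has a bounded density, and the second moments are uniformly bounded. Hence $\operatorname{Ent}(\xi_k)$ is finite and bounded above uniformly in $k$.

Fix $k$ and let $m=|p_k|$. Using Lemma 12 with $\delta=\varepsilon$, write $\gamma(p_k)=q_j^m+\tilde\gamma$ with $\|\tilde\gamma\|\le\varepsilon$, taking the least possible $j$. For $m=0$, set $j=1$ and $q_1^0=\tilde\gamma=0$. Let $Q:=(m,j)$ and $\sigma:=\log(C_0L/\varepsilon)$. Gibbs' inequality with the weights $e^{-\sigma m}$ gives

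$$
H(Q)\le\sigma\,\mathbb Em+\log\sum_{l\ge0}L^{-l}\le\sigma\,\mathbb Em+2/L .
$$

With $X:=F\xi_k+q_j^m$, we have $\xi_{k+1}=X+\tilde\gamma+\omega_{k+1}$, where $\omega_{k+1}$ is independent of $(X,\tilde\gamma,Q)$. Condition on a value of $Q$ that has positive probability. Then $(X,\xi_{k+1})$ has a bounded density and a finite second moment, and

$$
\begin{aligned}
\operatorname{Ent}(\xi_{k+1})-\operatorname{Ent}(X)&=\operatorname{Ent}(\xi_{k+1}\mid X)-\operatorname{Ent}(X\mid\xi_{k+1})\\
&\ge\operatorname{Ent}(\omega_{k+1})-\operatorname{Ent}(\tilde\gamma+\omega_{k+1}).
\end{aligned}
$$

The right-hand side is zero if $m=0$. Otherwise it is at least $-C$, by the Gaussian maximum-entropy bound and $\mathbb E\|\tilde\gamma+\omega_{k+1}\|^2\le C\varepsilon^2$. Averaging over $Q$ gives

$$
\begin{aligned}
\operatorname{Ent}(\xi_{k+1})\ge\operatorname{Ent}(\xi_{k+1}\mid Q)&\ge\operatorname{Ent}(F\xi_k\mid Q)-C\,\mathbb Em\\
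&\ge\operatorname{Ent}(\xi_k)+h-H(Q)-C\,\mathbb Em .
\end{aligned}
$$

Summing over $k$ shows that $(\sigma+C)\,\bar r(\varepsilon)\ge h-2/L$. This is the stated bound after enlarging $C$. ∎

## IV. Examples

First, consider the rotating plant simulated in [3],

$$
A=\begin{pmatrix}1&\Omega\\-\Omega&1\end{pmatrix},
$$

with four units that push along the positive and negative coordinate axes. Here $h=2$, so $r^*(\varepsilon)=2/(L+O(1))$ for every fixed $\Omega$. If $\Omega\ne0$, then (A2) already holds for one non-zero impulse, because $e^{-At}$ turns it through all directions. A single neuronal unit then stabilises the plant globally, at the same rate to leading order.

Second, we show that (A1) cannot simply be dropped. Let

$$
A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}1&-1&0\\1&1&-1\end{pmatrix}.
$$

The columns of $B$ positively span $\mathbb R^2$, and $h=1$. Let the disturbance act on the first coordinate only. By Theorem 3(1) applied to that coordinate, it can force units 1 and 2 together to fire at rate at least $1/(L+C)$. To keep the second coordinate bounded, unit 3 must fire equally often, up to a bounded difference. Hence $r^*(\varepsilon)\ge2h/(L+C)$.

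## V. Conclusion

For unstable hyperbolic linear plants that the given impulses can stabilise, one spike is worth $\log(1/\varepsilon)+O(1)$ nats of instability under small bounded disturbances. No causal controller extracts more in the worst case, and unconnected leaky integrate-and-fire units extract this much. A constant reduction in firing rate does not need a proportional reduction in robustness to be small: the tolerable disturbance scales as $e^{-h/r}$, so robustness is exponentially sensitive to the time between spikes.

The construction has limitations. It uses the full state and an exact model of the plant. The input function depends on $\varepsilon$ and varies on very fine scales, and we give no bound on its size or complexity. In dimension one, Theorem 2 shows that rectified linear inputs suffice. Whether linear inputs with recurrent connections can attain the law in higher dimensions remains open, as does the corresponding law for nonlinear plants and for eigenvalues on the imaginary axis.

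## Appendix

**Lemma 12 (Connected nets):** *There is a constant $C_0\geq 1$ with the following property. For all $\delta\in(0,1]$ and $m\ge1$, there is a list $q_1^m=0,q_2^m,\dots$ of at most $(C_0/\delta)^m$ points such that every $\gamma(p)$ with $|p|=m$ lies within $\delta$ of an entry, and every entry after the first lies within $\delta$ of an earlier one.*

*Proof:* The effects of single spikes lie on $N$ smooth arcs of finite length. Hence there is a 1-Lipschitz path $f\colon[0,T]\to\mathbb R^n$ with $f(0)=0$ that passes through all of them. List the points

$$
\sum_{j=1}^mf(k_j\delta/m),\qquad0\le k_1\le\dots\le k_m\le P:=\lfloor Tm/\delta\rfloor,\quad k_j\in\mathbb Z,
$$

in order of increasing $\sum_jk_j$. There are $\binom{P+m}{m}\le\big(e(1+T/\delta)\big)^m$ entries. Rounding down the $m$ path parameters of a pattern changes its effect by at most $\delta$. Lowering the first non-zero $k_j$ by one leads to an earlier entry at distance at most $\delta/m$. ∎

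**Lemma 13 (Exact steering):** *Every $q\in\mathbb R^n$ equals $\gamma(p)$ for a pattern with $|p|\le C(1+\|q\|)$.*

*Proof:* By (4) and continuity, there are $n$ spikes with offsets in $(0,1)$ whose vectors $v_i(u)$ are linearly independent. By the inverse function theorem, the effects of patterns with $n$ spikes cover a ball $\mathbb B(q_0,r_1)$ with $r_1>0$. Superposing $l$ copies shows that patterns with $ln$ spikes cover $\mathbb B(lq_0,lr_1)$.

By (A2) and the choice of the time unit, finitely many single-spike effects $\gamma_1,\dots,\gamma_J$ positively span $\mathbb R^n$. Fix $l$ with $lr_1\ge\sum_j\|\gamma_j\|$. Write $q-lq_0=\sum_ja_j\gamma_j$ with $0\le a_j\le C(1+\|q\|)$, and fire the $j$-th of these spikes $\lfloor a_j\rfloor$ times. The remainder $q-\sum_j\lfloor a_j\rfloor\gamma_j$ lies in $\mathbb B(lq_0,lr_1)$, so $ln$ further spikes produce it. ∎
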